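# A Sharp Degree Threshold for Gradient Descent in Semiparametric ReLU Bipartite Graph Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Na, Luo, Yang, Wang and Kolar (2020) learn one-layer encoders of a bipartite graph by gradient descent on a pseudo-likelihood. They state local linear convergence once the numbers of vertices and edges are nearly linear in the feature dimension $d$. We determine when the iteration can converge if at least one encoder uses ReLU. The answer depends on the vertex degree $D$. For balanced graphs of at least polylogarithmic degree, the probability that some initial point and constant step size give convergence near the ground truth is $\exp(-\kappa d/\sqrt D)+o(1)$, with an explicit constant $\kappa$. If $D\gg d^2$, the loss has one critical point near the ground truth, and gradient descent converges to it linearly without fresh samples. If $D\asymp d^2$, there are exactly $2^{N_-}$ local minimizers, each lying on exactly $N_+$ kinks of the loss, and $N_+,N_-$ are asymptotically independent Poisson variables. If $D\ll d^2$, gradient descent has no limit near the ground truth. Linear convergence with high probability therefore needs $n\gg d^2$ vertices and $m\gg nd^2\gg d^4$ observed edges.

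## 1 Introduction

Ratings, purchases and interactions between drugs and proteins are all recorded on the edges of bipartite graphs. A common way to learn from such data is to pass the features of each vertex through an encoder and to model an edge through the inner product of the two embeddings. The encoders are usually ReLU networks trained by gradient descent (GD).

Na et al. (2020) proposed a statistical model for this procedure. Edge attributes follow an exponential family with unknown base measure, and a pairwise pseudo-likelihood removes that nuisance parameter. Their Theorem 13 states that GD with a constant step size converges linearly to the true weights, for sigmoid, tanh and ReLU activations, once the numbers of vertices and edges exceed $d\,\mathrm{polylog}\,d$.

Since the attributes are noisy, the sample gradient does not vanish at the true weights. The strongest conclusion one can hope for is thus linear convergence to a nearby minimizer of the empirical loss. For ReLU there is a second difficulty. The proof integrates the Hessian along a segment, which misses the jumps of the gradient at the kinks.

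In this paper we find how much data is needed to overcome those jumps. Suppose that $m$ edges are sampled between two sets of $n$ vertices, and put

$$
D=\Big(\frac nm+\frac1n\Big)^{-1},\qquad \lambda=\frac{\kappa d}{\sqrt D},\tag{1}
$$

with $\kappa>0$ defined in (7). The effective degree $D$ is of order $\min(m/n,n)$. We show that GD can converge near the ground truth with probability $e^{-\lambda}+o(1)$. The base-two logarithm of the number of local minimizers is asymptotically Poisson with mean $\lambda$ when $\lambda$ is bounded. It equals $(1+o(1))\lambda$ when $\lambda\to\infty$ and $n\ge d^{3/2}$.

The threshold comes from the graph structure. All edges at a vertex share its ReLU units, so the jump of the gradient at a kink averages the noise of about $D$ edges. Switching one unit on displaces the minimizer, and this changes the input of that same unit by about $d/(n\sqrt D)$. Roughly $d/\sqrt D$ units have inputs this close to zero. Such a unit either has no consistent state, which pins the minimizer to its kink, or has two, which doubles the number of minimizers.

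These effects concern optimization and occur below the statistical error. We also prove that GD reaches statistical accuracy at a linear rate on both sides of the threshold.

**Notations.** Limits are taken as $d\to\infty$. The symbol $\|\cdot\|$ is the Euclidean norm, or the operator norm for linear maps. Constants $c,C$ may depend on the fixed model parameters. We write $X\prec Y$ or $X=O_\prec(Y)$ if $\|X\|\le C(\log d)^{k}Y$ for an absolute constant $k$. An event holds with high probability (w.h.p.) if its probability tends to one. It holds with overwhelming probability (w.o.p.) if its complement has probability $O(d^{-A})$ for every $A$.

**Structure of the paper.** Section 2 gives the model and related work. Section 3 describes the algorithm and a smoothed estimator used in the analysis. Section 4 states the results and Section 5 concludes. Proofs are in Section 6, and concentration bounds are in the appendix.

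## 2 Preliminaries and related work

### 2.1 Problem formulation

We use the sampling scheme of Na et al. with equal dimensions and equal numbers of vertices on the two sides. The graph has two disjoint halves, each with $n$ left and $n$ right vertices. Every vertex $i$ has an independent feature $x_i\sim\mathcal N(0,I_d)$.

For $w=(U,V)$ with $U,V\in\mathbb R^{d\times r}$, and a left–right pair $e=ij$ in one half, let

$$\theta_e(w)=\langle\phi_1(U^Tx_i),\phi_2(V^Tx_j)\rangle .$$

Here $\phi_1$ is ReLU, and $\phi_2$ is ReLU, sigmoid or tanh. A star marks a quantity evaluated at the ground truth $w^\star$. Given the features, the attributes $y_e$ are independent, with laws proportional to $\exp(y\theta_e^\star)f(dy)$. In each half we draw $m$ pairs uniformly with replacement. The weight $W_e$ is the number of times $e$ is drawn, divided by $m$.

### 2.2 Related work

The pairwise pseudo-likelihood goes back to Liang and Qin (2000) and was developed in high dimensions by Ning et al. (2017). The encoder model is that of Zhong et al. (2018). For noiseless least squares, they proved linear convergence for smooth activations with fresh samples at each step, and noted that the ReLU case was open. For smooth losses, Mei et al. (2018) showed that the empirical critical points match those of the population loss at nearly linear sample size. Our result locates the point at which this matching begins for ReLU encoders.

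It is known that empirical losses can have many local minima. Auer et al. (1996) constructed examples for a single neuron, and Jin et al. (2018) used smoothing to avoid the shallow minima created by sampling. Laurent and von Brecht (2018) and Liu (2020) studied nondifferentiable minima of ReLU networks. In segmented regression, Hudson (1966) already distinguished estimates whose join falls on a design point. The sharp descriptions of ReLU minima by Huang et al. (2026) and Li et al. (2026) concern population losses. We know of no earlier degree threshold or Poisson law for this landscape.

Our proof uses the leave-one-out method as in El Karoui et al. (2013). The idea of reducing the problem to one scalar equation per unit comes from the cavity method (Mézard, 1989).

## 3 Methodology

Let $\hat{\mathbb E}$ average over pairs $(e,e')$, one edge from each half, with weights $W_eW_{e'}$. The loss of Na et al. is

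$$\mathcal L(w)=\hat{\mathbb E}\log\big(1+\exp\{-(y_e-y_{e'})(\theta_e(w)-\theta_{e'}(w))\}\big).$$

The first two derivatives of a summand in $\theta_e$ are $-B$ and $A$, where

$$B(y,\theta;y',\theta')=\frac{y-y'}{1+e^{(y-y')(\theta-\theta')}},\qquad A=-\partial_\theta B\ge0 .$$

At the ground truth, the product of $B$ and the joint density of $(y,y')$ is antisymmetric in $(y,y')$. This gives their Lemma 3:

$$\mathbb E[B^\star\mid\text{features}]=0.\tag{2}$$

As they do for identifiability, we fix the first row of $U$ at its true value. All gradients, and the balls $\mathcal B_R=\{\|w-w^\star\|\le R\}$, refer to the remaining coordinates.

### 3.1 Gradient Descent

A *site* $a=(i,p)$ consists of a vertex $i$ and a unit $p\in[r]$. Its input $h_a(w)$ is $u_p^Tx_i$ on the left and $v_p^Tx_i$ on the right. Let $\phi_a$ be its activation and $\alpha_a(w)=\phi_a(h_a(w))$ its output. Put $\xi_a=\nabla h_a$. The matrix $\Xi$ has rows $\xi_a^T$, and $\Xi_S$ keeps the rows in $S$.

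We have $\mathcal L(w)=F(\alpha(w))$ for a smooth function $F$. Put $g=\nabla F$ and

$$G(\alpha,\sigma)=\sum_a\sigma_a\,g_a(\alpha)\,\xi_a .$$

We call $\sigma_a$ the *gate* of $a$. A ReLU site is *on its kink* if $h_a(w)=0$. Gates are *admissible* at $w$ if $\sigma_a\in[0,1]$ at sites on their kinks and $\sigma_a=\phi_a'(h_a(w))$ elsewhere. A point is *critical* if $G(\alpha(w),\sigma)=0$ for some admissible $\sigma$.

These vectors $G(\alpha(w),\sigma)$ form a compact convex set, and each directional derivative of $\mathcal L$ is an inner product with one of them. By separation, every local minimizer is critical.

We define $\nabla\mathcal L$ everywhere by the convention $\mathrm{ReLU}'(0)=0$. GD with step size $\mu>0$ is

$$w^{t+1}=w^t-\mu\nabla\mathcal L(w^t).\tag{3}$$

### 3.2 A Smoothed Pilot Estimator

With $C_0$ as in Assumption 2 below, set

$$
\begin{gathered}
\eta=(\log d)^{-C_0/12},\quad \rho=\eta^4,\quad \tau=D^{-1/2},\quad \gamma=\tau/n,\quad \epsilon=\tau\sqrt{d/n},\\
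K=\max(1,d\tau),\quad \omega=K/n,\quad s=\omega/\eta,\quad \zeta=\omega\sqrt{K/d}.
\end{gathered}
$$

Here $\epsilon$ is the statistical error and $\gamma$ is the size of $g_a^\star$. The kinks that matter belong to sites with inputs of order $\omega$.

Let $\tilde\alpha_a(w)$ be $\phi_a$ applied to the projection of $h_a(w)$ onto $[h_a^\star-\tau,h_a^\star+\tau]$. At ReLU sites, let $\tilde\sigma_a(w)$ be the projection of $h_a(w)/s$ onto $[0,1]$. At other sites, let $\tilde\sigma_a(w)=\phi_a'(h_a(w))$. Put $\tilde G(w)=G(\tilde\alpha(w),\tilde\sigma(w))$.

The *pilot* $\bar w$ is the lexicographically first zero of $\tilde G$ in $\mathcal B_{\eta^3\tau}$, or $w^\star$ if there is none. We write $\bar h=h(\bar w)$ and $\bar\sigma=\tilde\sigma(\bar w)$. The pilot is used only in the analysis.

## 4 Theoretical analysis

### 4.1 Assumptions

**Assumption 1.** The rank $r$ and the finite measure $f$ are fixed. The support of $f$ is bounded and has at least two points. The matrices $U^\star,V^\star$ have rank $r$. Their first $r+1$ rows are fixed and their other rows vanish. The first row of $U^\star$ has no zero entry.

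By rotation invariance, the vanishing rows are only a choice of coordinates.

**Assumption 2.** We have $m,n\le d^{O(1)}$ and $\min(n/d,D)\ge(\log d)^{C_0}$, for a sufficiently large absolute constant $C_0$.

This allows both $m$ and $n$ to be nearly linear in $d$. Both assumptions hold from now on. For large $d$ they give

$$d/n\le\eta^{12},\quad n^{-1/2}\le\tau\le\eta^6,\quad K\le\eta^6d,\quad \epsilon\le\eta^6\tau,\quad d\gamma\le\omega\le\eta^6\epsilon.\tag{4}$$

The logarithmic powers hidden in $\prec$ do not depend on $C_0$. We take $C_0$ so large that each bound $O_\prec(\eta^{c})$ with $c>0$ appearing below is $o(1)$.

### 4.2 Properties of the Population Loss

Consider a generic edge with input vectors $h,t\in\mathbb R^r$, parameter $\theta$ and attribute $y$. Let $(y',\theta')$ belong to an independent edge. Evaluate everything at $w^\star$, and let $\psi_p=\phi_1'(h_p)\phi_2(t_p)$. Define

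$$H=\mathbb E\big[A(\nabla\theta-\nabla\theta')(\nabla\theta-\nabla\theta')^T\big],\qquad J_1=2\,\mathbb E[A\psi\psi^T],\tag{5}$$

$$\bar B(y,\theta)=\mathbb E[B\mid y,\theta],\qquad \Sigma_1(h)=\mathbb E\big[\bar B(y,\theta)^2\phi_2(t)\phi_2(t)^T\mid h\big],\tag{6}$$

$$\kappa_1=\frac1\pi\sum_{p=1}^r\frac{(J_1^{-1})_{pp}}{\|u_p^\star\|}\,\mathbb E\Big[\sqrt{\Sigma_1(h)_{pp}}\ \Big|\ h_p=0\Big],\qquad \kappa=\kappa_1+\kappa_2\mathbf 1\{\phi_2=\mathrm{ReLU}\}.\tag{7}$$

The quantities $J_2,\Sigma_2,\kappa_2$ are obtained by exchanging the two sides. The positivity of $H$ below is a qualitative form of Theorem 7 of Na et al. We include a proof because we do not assume that $\theta$ is bounded.

**Proposition 3.** *The spectrum of $H$ lies in an interval $[\lambda_{\min}^\star,\lambda_{\max}^\star]\subset(0,\infty)$ independent of $d$, and $0<\kappa<\infty$. For every sufficiently small constant $R>0$ and all $w\in\mathcal B_R$,*

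$$\|\mathbb E\nabla\mathcal L(w)-H(w-w^\star)\|\le\tfrac14\lambda^\star_{\min}\|w-w^\star\|.$$

*Proof.* Feature coordinates beyond the first $r+1$ are centered and independent of the attributes. Hence $H$ is the direct sum of a fixed matrix, a copy of $J_1$ for each later row of $U$, and a copy of $J_2$ for each later row of $V$.

Suppose a direction with columns $a_p,b_p$ lies in the kernel of $H$. Since $\mathbb E[A\mid\text{features}]>0$, the derivative of $\theta$ in this direction is almost surely constant. Let $x,z$ be the left and right features. On the open cone where $h_p$ is the only positive coordinate of $h$, that derivative is linear in $x$. Therefore

$$\phi_2(t_p)a_p+\phi_2'(t_p)(b_p^Tz)u_p^\star=0\quad\text{for almost all }z.$$

The first coordinate of $a_p$ is zero and that of $u_p^\star$ is not. So $b_p=0$, and then $a_p=0$.

The antisymmetry behind (2) gives $\mathbb E[y\bar B\mid\theta]=\frac12\mathbb E[(y-y')B\mid\theta]>0$. Thus $\Sigma_1(h)_{pp}>0$ and $\kappa>0$.

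Finally, (2) gives $\mathbb E\nabla\mathcal L(w)=-\mathbb E[(B(w)-B^\star)(\nabla\theta(w)-\nabla\theta'(w))]$. By dominated convergence this is $H(w-w^\star)+o(\|w-w^\star\|)$. After a rotation, its inner product with a unit vector involves at most $3r+1$ coordinates of each feature. The remainder is therefore uniform in $d$. ∎

We fix such an $R$, small enough that all columns of $U$ and $V$ stay away from zero on $\mathcal B_R$.

### 4.3 Local Geometry of the Empirical Loss

The first lemma separates the change in the gradient into a linear part and the jumps at the kinks. Call $(\alpha,\sigma)$ a *state over $w$* if:

- all gates lie in $[0,1]$;
- $\sigma_a=\phi_a'(h_a(w))$ at every site that is not ReLU;
- $(\alpha_a,\sigma_a)=(\alpha_a(w),\phi_a'(h_a(w)))$ at all but at most $\rho n$ sites.

**Lemma 4.** *The following holds w.o.p. Let $(\alpha,\sigma)$ and $(\alpha',\sigma')$ be any states over $w,w'\in\mathcal B_\rho$, and let $v=w-w'$. If $|\alpha_a-\alpha_a'|\le|\xi_a^Tv|$ for all $a$ and $\|\alpha'-\alpha^\star\|_\infty\le\rho$, then*

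$$G(\alpha,\sigma)-G(\alpha',\sigma')=Hv+\sum_{a\ \mathrm{ReLU}}(\sigma_a-\sigma_a')g_a(\alpha')\xi_a+O_\prec(\eta\|v\|).\tag{8}$$

*For any $\alpha,\alpha'$ within sup-norm distance one of $\alpha^\star$,*

$$\|g(\alpha)-g(\alpha')\|_p\prec\|\alpha-\alpha'\|_p/n,\qquad p\in\{2,\infty\}.\tag{9}$$

Let $Q$ be the block diagonal matrix indexed by sites, with block $J_1^{-1}$ at each left vertex and $J_2^{-1}$ at each right vertex. The next lemma measures the effect of a vertex on its own inputs.

**Lemma 5.** *W.o.p., $\|\bar w-w^\star\|\prec\epsilon$, $\|\bar h-h^\star\|_\infty\prec\epsilon$ and $G(\alpha(\bar w),\bar\sigma)=0$.*

*For each vertex set $I$ of bounded size there is $\bar w^I\in\mathcal B_{\eta^3\tau}$, computed without the features of $I$ and the attributes of edges touching $I$, such that w.o.p. every site $a$ of $I$ satisfies*

$$\bar h_a=h_a(\bar w^I)-d\sum_bQ_{ab}\bar\sigma_bg_b^\star+O_\prec(\eta\omega).\tag{10}$$

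A ReLU site is *isolated* if every other site $b$ of its vertex has $|h_b^\star|\ge\eta^3$. For an isolated site put

$$\ell_a=dQ_{aa}g_a^\star,\qquad c_a=\bar h_a+\bar\sigma_a\ell_a .$$

We will show that critical points satisfy $h_a\approx c_a-\sigma_a\ell_a$. This suggests two definitions.

- The site is a *trap* if $0<c_a<\ell_a$. Neither gate $0$ nor gate $1$ agrees with the sign of the resulting input.
- The site is a *fork* if $\ell_a<c_a<0$. Both gates agree with the sign of the resulting input.

For $\mathcal A\subset\mathbb R^2$, let $N(\mathcal A)$ count the isolated sites with $(c_a,\ell_a)/\omega\in\mathcal A$. Let $(N)_k$ denote the falling factorial.

**Lemma 6.** *(a) W.h.p., $\#\{a:|\bar h_a|\le t\}\prec nt$ for all $t\ge\omega$, and only $O_\prec(\eta^2K)$ ReLU sites with $|\bar h_a|\le s$ fail to be isolated.*

*(b) Suppose $d\gamma/\omega=\min(1,d\tau)\to\vartheta$. There is a finite symmetric measure $\nu$ on $\mathbb R$, with $\int\max(v,0)\,\nu(dv)=\kappa\vartheta$, for which the following holds. Let $\mathcal A_1,\mathcal A_2$ be disjoint subsets of a wedge $\{(u,v):|u|\le C(1+|v|)\}$ whose boundaries are null for $\Lambda=\mathrm{Leb}\otimes\nu$. Then for fixed $k_1,k_2\ge0$,*

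$$K^{-k_1-k_2}\,\mathbb E\big[(N(\mathcal A_1))_{k_1}(N(\mathcal A_2))_{k_2}\big]\to\Lambda(\mathcal A_1)^{k_1}\Lambda(\mathcal A_2)^{k_2}.$$

Let $S$ be the set of isolated sites with $|\bar h_a|\le s$. To construct minimizers we will freeze some gates. For $\mathcal F\subset S$ and $q\in[0,1]^{\mathcal F}$, let $\mathcal L_q$ be the loss in which each $a\in\mathcal F$ has the linear activation $h\mapsto q_ah$. The choice $\mathcal F=\emptyset$ gives $\mathcal L$.

**Lemma 7.** *W.h.p. the following holds for every $\mathcal L_q$, every $w\in\mathcal B_\rho$ and all gates $\sigma$ admissible for that loss. Let $G$ be the corresponding gradient and $\Delta=w-\bar w$. Then*

$$\|G-H\Delta\|\prec\eta\|\Delta\|+\eta^{-3/4}\zeta.\tag{11}$$

*If $\|G\|\le\zeta$, then $\|\Delta\|\prec\eta^{-3/4}\zeta$, only $O_\prec(\eta^{1/2}K)$ sites have $|\xi_a^T\Delta|\ge s$, and*

$$\Big(\sum_{a\in S}\big(h_a(w)-c_a+\sigma_a\ell_a\big)^2\Big)^{1/2}\le C\sqrt d\,\|G\|+\eta^{1/5}\omega\sqrt K.\tag{12}$$

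### 4.4 The Threshold for Local Linear Convergence

Let $\mathcal C$ be the event that (3) converges to a point of $\mathcal B_R$ for some initial point and some $\mu>0$. Both may depend on the data. Recall that $\lambda=\kappa d/\sqrt D$.

**Theorem 8 (Degree threshold).** *Under Assumptions 1 and 2,*

$$P(\mathcal C)=e^{-\lambda}+o(1).$$

*In more detail, the following statements hold w.h.p.*

*(Case 1) If $\lambda\to0$, then $\mathcal L$ has a unique critical point $\hat w$ in $\mathcal B_R$, and $\|\hat w-w^\star\|\prec\sqrt{d/(nD)}$. For all $w^0\in\mathcal B_{R/2}$, $\mu\le1/\lambda_{\max}^\star$ and $t\ge0$,*

$$\|w^t-\hat w\|\le(1-\mu\lambda_{\min}^\star/2)^t\,\|w^0-\hat w\|.$$

*(Case 2) If $\lambda\to\lambda_0<\infty$, then $\mathcal L$ has exactly $2^{N_-}$ local minimizers in $\mathcal B_R$, and each has exactly $N_+$ sites on their kinks. Here $N_+$ and $N_-$ count the traps and the forks. They converge in law to independent Poisson variables with mean $\lambda_0$.*

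*(Case 3) If $\lambda\to\infty$, then every critical point in $\mathcal B_R$ has at least $(1-o(1))\lambda$ sites on their kinks, and*

$$\inf_{w\in\mathcal B_R}\|\nabla\mathcal L(w)\|\ge\frac{c\,d}{nD^{3/4}}.\tag{13}$$

*If also $n\ge d^{3/2}$, the number of local minimizers in $\mathcal B_R$ is $2^{(1+o(1))\lambda}$.*

By (1), $\lambda\to0$ if and only if $n\gg d^2$ and $m\gg nd^2$. In particular, when $n\ll d^2$, observing every edge does not make GD converge.

The next result says what remains true at nearly linear sample size. It also shows that (13) is tight up to logarithms, since $\zeta=d/(nD^{3/4})$ in Case 3.

**Proposition 9.** *W.h.p., for all $w^0\in\mathcal B_{R/2}$ and $\mu\le1/\lambda_{\max}^\star$,*

$$\|w^t-w^\star\|\le(1-\mu\lambda_{\min}^\star/2)^tR+O_\prec\big(\sqrt{d/(nD)}\big),\qquad \limsup_{t\to\infty}\|\nabla\mathcal L(w^t)\|\le C\zeta/\eta .$$

## 5 Conclusion

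For ReLU encoders, the convergence of constant-step GD is governed by the degree of the graph. The transition occurs at $D\asymp d^2$ and follows an explicit Poisson law. Nearly linear sample size still gives statistical accuracy, but the iterates then have no limit.

We have assumed fixed rank, bounded attributes, balanced sides and at least polylogarithmic degree. The count of minimizers in Case 3 also needs $n\ge d^{3/2}$. Unbalanced graphs and graphs of bounded degree are not covered.

## 6 Technical Proofs

We condition throughout on weights satisfying Lemma 10(a), and use Lemmas 10 and 11 of the appendix. In particular, w.o.p.,

$$\|\xi_a\|\le C\sqrt d,\qquad \|\Xi\|\prec\sqrt n,\qquad |g_a^\star|\prec\gamma,\qquad |\ell_a|\prec\omega .$$

Proposition 3 and Lemma 11(c) also give, for all admissible gates,

$$\|G(\alpha(w),\sigma)-H(w-w^\star)\|\le\tfrac13\lambda_{\min}^\star\|w-w^\star\|\qquad\text{if }\rho\le\|w-w^\star\|\le R.\tag{14}$$

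### 6.1 Proof of Lemma 4

Write $F=\hat{\mathbb E}\varphi$, where each summand $\varphi$ depends on the $4r$ outputs at the ends of $e$ and $e'$. Within bounded distance of $\alpha^\star$, the first three derivatives of $\varphi$ are $O_\prec(1)$. Each site has total weight $O(1/n)$, so the absolute row sums of $\nabla^2F$ are $O_\prec(1/n)$ there. This proves (9).

Let $X$ consist of the exceptional sites of the two states, the sites with $|h_a^\star|\le\eta^2$, and the sites where $h_a(w)$ or $h_a(w')$ differs from $h_a^\star$ by more than $\eta^2$. Lemma 10(b,d) gives $|X|\prec\eta^2n$, and hence $\|\Xi_X\|\prec\eta\sqrt n$. Outside $X$,

$$|\xi_a^Tv|\le2\eta^2,\qquad |\sigma_a-\sigma_a^\star|\le C\eta^2,\qquad |\alpha_a-\alpha_a'-\sigma_a^\star\xi_a^Tv|\le C\eta^2|\xi_a^Tv|.$$

Viewing gates as diagonal matrices, we obtain

$$\|\alpha-\alpha'-\sigma^\star\Xi v\|\prec\eta\sqrt n\|v\|,\qquad \|(\sigma-\sigma^\star)\Xi\|\prec\eta\sqrt n.\tag{15}$$

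For one summand, let $\delta$ be the maximum of $|\alpha_a-\alpha'_a|$ over its sites. Then

$$\|\nabla\varphi(\alpha)-\nabla\varphi(\alpha')-\nabla^2\varphi(\alpha^\star)(\alpha-\alpha')\|\prec\delta\,(\rho+\min(\delta,1)).$$

For $\delta\le1$ this is Taylor's formula. For $\delta>1$ it holds because $B$ is bounded, so that $\nabla\varphi$ grows at most linearly.

Split the sites according to membership in $X$. The $\hat{\mathbb E}$-average of the square of the right side is then $O_\prec(\eta^2\|v\|^2)$. By Cauchy–Schwarz and (15),

$$g(\alpha)-g(\alpha')=\nabla^2F(\alpha^\star)\sigma^\star\Xi v+O_\prec(\eta\|v\|/\sqrt n).$$

Multiply by $\Xi^T\sigma$. By (15) and Lemma 11(c), the result is $Hv+O_\prec(\eta\|v\|)$.

The rest of the left side of (8) is $\sum_a(\sigma_a-\sigma_a')g_a(\alpha')\xi_a$. At sites that are not ReLU, $|\sigma_a-\sigma'_a|\le C|\xi_a^Tv|$ and $|g_a(\alpha')|\prec\rho/n$. These sites contribute $O_\prec(\rho\|v\|)$. ∎

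### 6.2 Proof of Lemma 5

**Step 1. Contraction.** On $\mathcal B_{\eta^3\tau}$, the projection in $\tilde\alpha$ is active at $O_\prec(\eta^6n)$ sites, and $O_\prec(d+ns)$ sites have $|h_a|\le s$. So Lemma 4 applies to $(\tilde\alpha,\tilde\sigma)$. By (9), $|g_a(\tilde\alpha)|\prec\gamma$.

Along the segment $w_t=w'+tv$, the sum in (8) equals

$$\frac1s\int_0^1\sum_{a\ \mathrm{ReLU}:\ 0<h_a(w_t)<s}g_a(\tilde\alpha(w'))\,\xi_a\xi_a^Tv\,dt .$$

By Lemma 10(b,d), its norm is $O_\prec(\gamma(d+ns)\|v\|/s)=O_\prec(\eta\|v\|)$. Hence

$$\tilde G(w)-\tilde G(w')=H(w-w')+O_\prec(\eta\|w-w'\|).\tag{16}$$

Lemma 11(b) gives $\|\tilde G(w^\star)\|\prec\epsilon$. Thus $w\mapsto w-H^{-1}\tilde G(w)$ is a contraction of $\mathcal B_{\eta^3\tau}$ into itself. Its fixed point is $\bar w$, and $\|\bar w-w^\star\|\prec\epsilon$.

**Step 2. Deleting vertices.** Define $\tilde G^I$ by removing from $\hat{\mathbb E}$ all pairs that touch $I$. Define $\bar w^I$ from $\tilde G^I$ as $\bar w$ was defined from $\tilde G$.

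The removed pairs have total weight $O(1/n)$, and each contributes a vector of norm $O_\prec(\sqrt d)$. So $\|\tilde G-\tilde G^I\|\prec\sqrt d/n\le\epsilon$ on the ball. By Brouwer's theorem $\tilde G^I$ has a zero there, and (16) gives $\|\bar w^I-w^\star\|\prec\epsilon$. With $Y=\tilde G(\bar w^I)$, it also gives

$$\bar w-\bar w^I=-H^{-1}Y+O_\prec(\eta\|Y\|).\tag{17}$$

Only removed pairs contribute to $Y$. Write $Y=\sum_{b\text{ of }I}\tilde\sigma_bg_b(\tilde\alpha)\xi_b+Z$, where $Z$ collects the multiples of $\xi_b$ for sites outside $I$.

**Step 3. The bound $\|Z\|\prec\gamma\sqrt d$.** Replacing $\tilde\alpha$ by $\alpha^\star$ changes $Z$ by $O_\prec(\tau\sqrt d/n)=O_\prec(\gamma\sqrt d)$. Pairs touching two vertices of $I$ have total weight $O_\prec(1/(nD))$ and can be added or removed at no greater cost. It remains to treat each $i\in I$ separately. There are two kinds of terms.

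For a site $b$ in the other half, the coefficient of $\tilde\sigma_b\xi_b$ is a sum of terms $W_eW_{e'}B^\star$ times a true output, where $e\ni i$ and $e'$ contains the vertex of $b$. It is centered given the features, by (2). McDiarmid's inequality in the attributes bounds it by $O_\prec(\gamma/n)$. The $O(n)$ such sites contribute $O_\prec(\gamma\sqrt d)$.

The neighbors of $i$ contribute

$$-\sum_{e=ij}W_e\hat B_e\sum_p\alpha^\star_{(i,p)}\,\tilde\sigma_{(j,p)}(\bar w^I)\,\xi_{(j,p)},$$

with $\hat B_e$ as in Lemma 11. Replacing $\hat B_e$ by $\bar B(y_e,\theta_e^\star)$ costs $O_\prec(n^{-3/2}\sqrt d)$, which is $O_\prec(\gamma\sqrt d)$. Now condition on all features and on the attributes away from $I$. This fixes $\bar w^I$, and the summands are independent and centered. Hoeffding's inequality in each coordinate bounds the sum by $O_\prec(\gamma\sqrt d)$.

**Step 4. Conclusion.** We now have $\|Y\|\prec\gamma\sqrt d$. So $\|\bar h-h(\bar w^I)\|_\infty\prec d\gamma\le\omega$.

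For a site $a$ of $I$, independence gives $|h_a(\bar w^I)-h_a^\star|\prec\epsilon$. Taking singletons $I$ yields $\|\bar h-h^\star\|_\infty\prec\epsilon$. The projection in $\tilde\alpha(\bar w)$ is therefore inactive, and $G(\alpha(\bar w),\bar\sigma)=0$. At $\bar w^I$ we also get $g_b(\tilde\alpha)=g_b^\star+O_\prec(\eta^6\gamma)$ and $\tilde\sigma_b=\bar\sigma_b+O_\prec(\eta)$.

For $i\in I$, the vector $Z$ depends on $x_i$ only through the inputs of $i$ at $w^\star$ and $\bar w^I$. Condition on the data away from $I$ and on these $2r$ linear forms. The orthogonal component of $x_i$ is then Gaussian and independent of $Z$, and the other component has norm $O_\prec(1)$. Hence $|\xi_a^TH^{-1}Z|\prec\|Z\|\prec\eta\omega$.

Multiplying (17) by $\xi_a^T$ and applying Lemma 10(c) proves (10). ∎

### 6.3 Proof of Lemma 6

(a) For $a=(i,p)$, equation (10) gives $\bar h_a=h_a(\bar w^{\{i\}})+O_\prec(\omega)$. The leading term has a bounded density, so $P(|\bar h_a|\le t)\prec t$ for $t\ge\omega$. Apply Markov's inequality at the $O(\log d)$ dyadic scales between $\omega$ and $1$.

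For another site $b$ of $i$, the pair $(h_a(\bar w^{\{i\}}),h_b^\star)$ has a bounded joint density. The expected number of nonisolated ReLU sites with $|\bar h_a|\le s$ is thus $O(ns\eta^3)=O(\eta^2K)$. Apply Markov's inequality again.

(b) W.o.p. a site counted in the wedge has $|\bar h_a|\prec\omega$ and $|h_a^\star|\prec\epsilon$. By isolation, distinct counted sites belong to distinct vertices.

Fix $k=k_1+k_2$ ReLU sites at distinct vertices, and let $I$ be the set of these vertices. We compute the probability that each site is counted in its prescribed set. The exceptional events of Lemmas 5 and 11 have probability $o(\omega^k)$ and can be ignored.

Put $t_a=h_a(\bar w^I)/\omega$ and $X_b=g_b^0/\gamma$, with $g^0$ as in Lemma 11. Write $\vartheta_d=d\gamma/\omega$. If $a$ is isolated, the other sites of its vertex have $\bar\sigma_b=\mathbf 1\{h_b^\star>0\}$. So (10) gives

$$\frac{(c_a,\ell_a)}{\omega}=\Big(t_a-\vartheta_d\sum_{b\ne a}Q_{ab}\mathbf 1\{h_b^\star>0\}X_b,\ \ \vartheta_dQ_{aa}X_a\Big)+o(1).\tag{18}$$

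We describe a left site $a=(i,p)$; right sites are symmetric. Given the data away from $I$, the $t_a$ are independent Gaussians. The density of $t_a$ is at most $C\omega$ everywhere. On bounded sets it equals $(1+o(1))\,\omega/(\sqrt{2\pi}\|u_p^\star\|)$.

Let $P_t$ be the law obtained by drawing the data away from $I$ and then conditioning on the values $t=(t_a)$. Fix $t$. Under $P_t$, the true input vectors $h_i^\star$, $i\in I$, converge to independent vectors, each with the law of $h$ given $h_p=0$. In particular, the chosen sites are isolated with probability tending to one.

Given all features, $(X_{(i,p')})_{p'\in[r]}$ is a sum of independent centered vectors with coefficients $W_e/\gamma\prec\tau$. The squares of these coefficients sum to $1+o(1)$. By the weighted law of large numbers, locally uniformly in $h_i^\star$, its conditional covariance is $\Sigma_1(h_i^\star)+o_P(1)$. Edges inside $I$ are negligible. Lindeberg's theorem gives limits $\mathcal N(0,\Sigma_1(h))$, independent across $i\in I$.

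We may pass to the limit in the integral over $t$. Indeed, membership in the wedge forces $|t_a|\le C(1+\max_b|X_b|)$, where $b$ ranges over sites of $I$. We can restrict to $|t_a|\prec1$. There the $X_b$ have $P_t$-moments of every order bounded uniformly in $t$, by the Marcinkiewicz–Zygmund inequality. This gives an integrable majorant.

The shift in the first coordinate of (18) disappears on integration over $t_a$. So the required probability, divided by $\omega^k$, converges to a product of factors $(\mathrm{Leb}\otimes\nu_a)(\mathcal A)$. Here $\nu_a$ is $(\sqrt{2\pi}\|u_p^\star\|)^{-1}$ times the law of

$$\vartheta\,(J_1^{-1})_{pp}\sqrt{\Sigma_1(h)_{pp}}\;\mathcal N(0,1),\qquad h\text{ conditioned on }h_p=0.$$

The argument applies to every sequence of choices of sites, so the convergence is uniform. Each side has $2n$ vertices, and $n\omega=K$. Summing over tuples proves the claim with $\nu=2\sum\nu_a$, where the sum has one term for each unit on each ReLU side. Since the positive part of a standard normal has mean $1/\sqrt{2\pi}$, we get $\int\max(v,0)\,d\nu=\kappa\vartheta$. ∎

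### 6.4 Proof of Lemma 7

Lemma 6(a) gives $|S|\prec K/\eta\le\eta^5d$. Let $\alpha'$ be the outputs at $\bar w$ under $\mathcal L_q$. They differ from $\alpha(\bar w)$ only on $S$, and by at most $s$. By (9),

$$\|G(\alpha',\bar\sigma)\|\prec s\sqrt{|S|/n}\prec\eta\zeta,\qquad g_a(\alpha')=g_a^\star+O_\prec(\eta^6\gamma).$$

Let $T$ be the set of ReLU sites with $\sigma_a\ne\bar\sigma_a$, and let $k=|T|$. Lemma 4 gives

$$G=H\Delta+M+O_\prec(\eta\|\Delta\|+\eta\zeta),\qquad M=\sum_{a\in T}(\sigma_a-\bar\sigma_a)g_a(\alpha')\xi_a.\tag{19}$$

Lemma 10(b) gives $\|M\|\prec\gamma\sqrt{k(d+k)}$. If $k\le\eta^{-3/2}K$, this is $O_\prec(\eta^{-3/4}\zeta)$.

Otherwise put $t=\eta^{1/4}k/n>\eta^{-5/4}\omega$. By Lemma 6(a), at least half the sites of $T$ have $|\bar h_a|>t>s$. Their gates can change only if $|\xi_a^T\Delta|\ge t$. So $kt^2\prec(d+k)\|\Delta\|^2$, and

$$\|M\|\prec\frac{\gamma(d+k)}t\|\Delta\|\le(\eta^{5/4}+\tau\eta^{-1/4})\|\Delta\|\prec\eta\|\Delta\|.\tag{20}$$

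This proves (11).

Now let $\|G\|\le\zeta$. Then (11) gives $\|\Delta\|\prec\eta^{-3/4}\zeta$. If $k'$ sites move by at least $s$, then $k's^2\prec(d+k')\|\Delta\|^2$. Thus $k'\prec\eta^{1/2}K(1+k'/d)$, and so $k'\prec\eta^{1/2}K$. It follows that $|S\cup T|\prec K/\eta$.

Apply $\Xi_SH^{-1}$, which has norm at most $C\sqrt d$, to (19). The remainder contributes $O_\prec(\eta^{1/4}\omega\sqrt K)$. By Lemma 10(c), the vector $\Xi_SH^{-1}M$ is within $O_\prec(\eta^2\omega\sqrt K)$ of

$$\Big(d\sum_bQ_{ab}(\sigma_b-\bar\sigma_b)g_b^\star\Big)_{a\in S}.$$

A nonzero term with $b\ne a$ requires $b$ to share a vertex with the isolated site $a$ and to change its gate. Such a site moves by more than $s$. These terms therefore contribute $O_\prec(\omega\sqrt{k'})=O_\prec(\eta^{1/4}\omega\sqrt K)$.

The term $b=a$ equals $(\sigma_a-\bar\sigma_a)\ell_a$. Since $h_a(w)=\bar h_a+\xi_a^T\Delta$, this gives (12). ∎

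### 6.5 Proof of Theorem 8

By (14), all critical points in $\mathcal B_R$ lie in $\mathcal B_\rho$. All traps and forks belong to $S$, since $|\ell_a|\prec\omega$. By (11), each $\mathcal L_q$ decreases in the inward radial direction on the boundary of $\mathcal B_\rho$. Its minimizers over that ball are thus interior and critical.

Call an isolated site *$\delta$-marginal* if $\min(|c_a|,|c_a-\ell_a|)\le\delta\omega$. For fixed $\delta$, Lemma 6 bounds the expected number of such sites by $(C\delta+o(1))K$.

**Step 1. Two facts about critical points.** Assume $n\ge d^{3/2}$. This is automatic when $\lambda$ is bounded, since $n\ge D$. At a critical point of any $\mathcal L_q$ in $\mathcal B_\rho$, Lemma 7, (4) and (9) give

$$\|h(w)-\bar h\|_\infty\prec\eta^{-3/4}\omega\sqrt K\le\eta^2\tau,\qquad \|\alpha-\alpha^\star\|_\infty\prec\eta^2\tau,\qquad \|g(\alpha)-g^\star\|_\infty\prec\eta^2\gamma.\tag{21}$$

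Such a point can therefore serve as $w'$ in Lemma 4.

*(i) A critical point of $\mathcal L$ is determined by the signs, in $\{-,0,+\}$, of its ReLU inputs.* If $w$ and $w'$ have the same signs and $v=w-w'$, then $(\sigma_a-\sigma_a')\xi_a^Tv=0$ at every ReLU site. The inner product of (8) with $v$ gives $v^THv\prec\eta\|v\|^2$. So $v=0$.

*(ii) At a local minimizer, no site with $\ell_a\le-\eta\omega$ is on its kink.* Such a site has $g_a<0$ by (21). Only $O_\prec(K/\eta)$ sites are on their kinks, so their vectors $\xi_b$ are linearly independent by Lemma 10(c). If $a$ were among them, we could choose $v$ with $\xi_a^Tv=1$ and $\xi_b^Tv=0$ for the others. The directional derivatives along $v$ and $-v$ would sum to $g_a<0$.

**Step 2. Case 2.** Traps and forks correspond to the sets $\{0<u<v\}$ and $\{v<u<0\}$. Each has $\Lambda$-measure $\kappa\vartheta$, and $K\kappa\vartheta\to\lambda_0$. Lemma 6(b) and the method of factorial moments give the Poisson limit.

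W.h.p. no site is $\eta^{1/10}$-marginal, and every ReLU site with $|\bar h_a|\le s$ is isolated. At a critical point, (21) shows that ReLU sites outside $S$ have the sign of $\bar h_a$. For $a\in S$, inequality (12) gives

$$h_a=c_a-\sigma_a\ell_a+O(\eta^{1/5}\omega).\tag{22}$$

If $a$ is neither a trap nor a fork, then $c_a$ and $c_a-\ell_a$ have a common sign, and $h_a$ has that sign. At a trap, (22) excludes $\sigma_a=0$ and $\sigma_a=1$. So $0<\sigma_a<1$ and $h_a=0$. By (i) and (ii), there are at most $2^{N_-}$ local minimizers, and at each of them the sites on their kinks are exactly the traps.

Conversely, let $\mathcal F$ be the set of forks and take $q\in\{0,1\}^{\mathcal F}$. At a minimizer of $\mathcal L_q$ over $\mathcal B_\rho$, equation (22) gives $h_a>0$ if $q_a=1$ and $h_a<0$ if $q_a=0$. Thus $\mathcal L=\mathcal L_q$ near this point. This produces $2^{N_-}$ distinct local minimizers.

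If $N_+=0$, these minimizers are off all kinks and are fixed points of (3). In the other direction, suppose (3) converges to a point of $\mathcal B_R$. Along a subsequence the ReLU gates are constant, so the limit is critical with all ReLU gates in $\{0,1\}$. This forces $N_+=0$. Hence $P(\mathcal C)\to e^{-\lambda_0}$.

**Step 3. Case 1.** By Step 2, w.h.p. $N_+=N_-=0$. All signs are then determined, so there is a unique critical point $\hat w$. Lemmas 5 and 7 give $\|\hat w-w^\star\|\prec\epsilon$. We claim that

$$\beta:=\max_{a\ \mathrm{ReLU}}\frac{d\,|g_a(\alpha(\hat w))|}{|h_a(\hat w)|}\to0\quad\text{in probability}.$$

Outside $S$ the ratio is $O_\prec(\omega/s)=O_\prec(\eta)$. Since $\vartheta=0$, the measure $\nu$ is concentrated at zero. By Lemma 6(b), except with probability $O(\delta)+o(1)$, all $a\in S$ have $|c_a|>\delta\omega+|\ell_a|/\delta$. By (21) and (22) their ratios are then $O(\delta)$. This proves the claim.

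Apply (8) to $w\in\mathcal B_\rho$ and $w'=\hat w$. Let $T$ be the set of ReLU sites whose gates differ. If $|T|>\eta^{-3/2}K$, the proof of (20) applies, because $\|h(\hat w)-\bar h\|_\infty=o(s)$. The sum in (8) is then $O_\prec(\eta\|v\|)$.

Otherwise $\|\Xi_T\|\le C\sqrt d$. Each $a\in T$ has $|h_a(\hat w)|\le|\xi_a^Tv|$, so the sum has norm at most

$$C\sqrt d\cdot\frac\beta d\,\|\Xi_Tv\|\le C\beta\|v\|.$$

Together with (14), this shows that w.h.p.

$$\|\nabla\mathcal L(w)-H(w-\hat w)\|\le\tfrac12\lambda_{\min}^\star\|w-\hat w\|\qquad\text{on }\mathcal B_R.$$

Since $\|I-\mu H\|\le1-\mu\lambda^\star_{\min}$, each step contracts the distance to $\hat w$ by the stated factor. In particular, iterates started in $\mathcal B_{R/2}$ stay in $\mathcal B_R$.

**Step 4. Case 3: nonconvergence.** Now $K=d\tau\to\infty$ and $\omega=d\gamma$. The first two moments in Lemma 6(b) give $N(\mathcal A)/K\to\Lambda(\mathcal A)$ in probability. Fix a small $\delta>0$, and let "marginal" mean $\delta$-marginal. W.h.p. there are $O(\delta K)$ marginal sites. The nonmarginal traps and the nonmarginal forks each number $(\kappa+O(\delta))K$.

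A nonmarginal trap with gate in $\{0,1\}$ contributes at least $\delta^2\omega^2$ to the sum in (12). At a critical point there are thus at most $\eta^{2/5}K/\delta^2$ such traps, and the others are on their kinks. Letting $\delta\to0$ gives the bound on the number of kinks.

For $G=\nabla\mathcal L(w)$, all ReLU gates lie in $\{0,1\}$. If $w\in\mathcal B_\rho$ and $\|G\|\le\zeta$, then (12) gives

$$\delta\omega\sqrt{\kappa K/2}\le C\sqrt d\,\|G\|+\eta^{1/5}\omega\sqrt K .$$

So $\|G\|\ge c\zeta$. Outside $\mathcal B_\rho$ we use (14). This proves (13), and hence $P(\mathcal C)\to0$. Passing to subsequences on which $\lambda$ converges in $[0,\infty]$ now gives $P(\mathcal C)=e^{-\lambda}+o(1)$ in general.

**Step 5. Case 3: upper bound on the count.** Assume $n\ge d^{3/2}$. By (i), it suffices to count the sign patterns of local minimizers. We assign predicted signs as follows.

- A nonmarginal trap has predicted sign $0$.
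- A nonmarginal site of $S$ that is neither a trap nor a fork has the sign of $c_a$.
- A ReLU site outside $S$ has the sign of $\bar h_a$.

A wrong prediction in $S$ contributes at least $\delta^2\omega^2$ to the sum in (12). By Lemmas 6(a) and 7, a critical point therefore violates only $O_\prec(\eta^{2/5}K/\delta^2)$ predictions. The violations can be specified in $e^{o(K)}$ ways.

Marginal sites give $3^{O(\delta K)}$ choices. Each nonmarginal fork has two possible signs, by (ii). Letting $\delta\to0$ bounds the count by $2^{(1+o(1))\lambda}$.

**Step 6. Case 3: lower bound on the count.** Let $\mathcal F$ be the set of nonmarginal forks. For $q\in[0,1]^{\mathcal F}$ define

$$\Phi(q)=\min_{w\in\mathcal B_\rho}\mathcal L_q(w)-\sum_{a\in\mathcal F}g_a^\star\big(c_aq_a-\tfrac12\ell_aq_a^2\big).$$

We have $\partial\mathcal L_q/\partial q_a=g_ah_a$. At every minimizer, (12) and (21) show that the vector $(g_ah_a-g_a^\star(c_a-q_a\ell_a))_{a\in\mathcal F}$ has norm $o(\gamma\omega\sqrt K)$. By Danskin's theorem this bounds the Lipschitz constant of $\Phi$. Hence

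$$\max\Phi-\min\Phi=o(\gamma\omega K).\tag{23}$$

Let $q$ be binary, and let $w$ minimize $\mathcal L_q$. Put $\iota=1-2q_a$, and call $a\in\mathcal F$ *wrong* if $\iota h_a(w)\ge0$. If no site is wrong, then $w$ is a local minimizer of $\mathcal L$ whose gates on $\mathcal F$ are $q$. We show that flipping a wrong site lowers $\Phi$ by at least $c\delta^2\gamma\omega$.

Let $q'$ be $q$ with the wrong site $a$ flipped. Note that $g_a^\star\le-c\delta\gamma$. At fixed $w$, the flip raises $\alpha_a$ by $|h_a|$. By (9) and (21),

$$\mathcal L_{q'}(w)-\mathcal L_q(w)=-(1+o(1))\,|g_a^\star|\,|h_a|.\tag{24}$$

With the other gates kept at their critical values, the gradient changes from zero to $\iota g_a\xi_a+O_\prec(|h_a|/\sqrt n)$.

Let $T$ be the set of ReLU sites $b\ne a$ with $|h_b(w)|\le s$. By Lemmas 6(a) and 7, $|T|\prec K/\eta$. By isolation and (21), $T$ contains no site of the vertex of $a$. With $\Gamma=\Xi H^{-1}\Xi^T$, put

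$$v_0=-\iota g_a^\star H^{-1}\xi_a,\qquad v=v_0-H^{-1}\Xi_T^T\,\Gamma_{TT}^{-1}\,\Xi_Tv_0 .$$

Then $\Xi_Tv=0$, and Lemma 10(c) gives $\|v-v_0\|\prec\eta^{5/2}\gamma\sqrt d$. Every input moves by $O_\prec(\omega)=o(s)$ along the segment from $w$ to $w+v$. So the same ReLU gates remain admissible along it. Integrating (8) gives

$$\mathcal L_{q'}(w+v)-\mathcal L_{q'}(w)=-\tfrac12g_a^\star\ell_a+o(\gamma\omega)+o(\gamma|h_a|).$$

The last error is absorbed by (24). The minimum of the loss therefore falls by at least $\frac12g_a^\star\ell_a-o(\gamma\omega)$.

The sum subtracted in $\Phi$ changes by $\iota g_a^\star(c_a-\ell_a/2)$. Since $a$ is a nonmarginal fork, this has absolute value at most $\frac12g_a^\star\ell_a-\delta\omega|g_a^\star|$. So $\Phi$ falls by at least $c\delta^2\gamma\omega$, as claimed.

Start from any binary $q$ and flip wrong sites until none remains. By (23), this takes $o(K)$ flips. Every point of $\{0,1\}^{\mathcal F}$ is thus within Hamming distance $o(K)$ of the gate pattern of a local minimizer. A Hamming ball of that radius has $e^{o(K)}$ points, so there are at least $2^{|\mathcal F|-o(K)}$ local minimizers. Letting $\delta\to0$ completes the proof. ∎

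### 6.6 Proof of Proposition 9

By (11) and (14), on $\mathcal B_R$,

$$\|\nabla\mathcal L(w)-H(w-\bar w)\|\le\tfrac12\lambda_{\min}^\star\big(\|w-\bar w\|+\zeta/\eta\big).$$

By induction, $\|w^t-\bar w\|\le(1-\mu\lambda_{\min}^\star/2)^t\|w^0-\bar w\|+\zeta/\eta$, and the iterates stay in $\mathcal B_R$. Both claims follow, since $\|\bar w-w^\star\|\prec\epsilon$ and $\zeta/\eta\le\epsilon$. ∎

## Appendix A. Auxiliary Results

**Lemma 10.** *The following statements hold w.o.p.*

*(a) Uniformly in $i$ and $e$, we have $\sum_{e\ni i}W_e=(1+o(1))/n$, $\sum_{e\ni i}W_e^2=(1+o(1))\gamma^2$ and $W_e\prec1/(nD)$.*

*(b) We have $\|h^\star\|_\infty\prec1$. The feature matrix of any $k$ vertices has squared norm at most $C(d+k\log^2d)$. The same bound holds for $\Xi_T$ with $|T|=k$.*

*(c) For every set $T$ of sites, $\|(\Xi H^{-1}\Xi^T-dQ)_{TT}\|\prec\sqrt{d|T|}+|T|$.*

*(d) For all $w\in\mathcal B_R$ and $t\ge0$, we have $\#\{a:|h_a(w)|\le t\}\prec d+nt$.*

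*Proof.* (a) In each half, the counts $mW_e$ are independent Poisson variables of mean $z=m/n^2$, conditioned on an event of probability at least $c/\sqrt m$. It suffices to treat the independent variables. Each is $O_\prec(1+z)$ w.o.p., and $(1+z)/m=1/(nD)$. For $k=1,2$, the sum of the $k$-th powers of the counts at a vertex has mean $D(1+z)^k$. After truncation, Bernstein's inequality gives relative error $O_\prec(D^{-1/2})$.

(b), (c) A $k\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt k+u$ and, if $k\le d$, least singular value at least $\sqrt d-\sqrt k-u$, with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $u=\sqrt k\log d$ and a union bound over vertex sets. Together with Gaussian tails, this gives (b).

The same bound shows that the Gram matrix of the last $d-r-1$ coordinates of any $k$ features is $dI+O_\prec(\sqrt{dk}+k)$. The first $r+1$ coordinates contribute $O_\prec(k)$. The block form of $H$ in the proof of Proposition 3 gives (c).

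(d) For fixed $w$ and $t$, the count is a sum of independent bounded variables, one per vertex, with mean $O(nt)$. It exceeds $C(nt+d\log^2d)$ with probability at most $e^{-d\log^2d}$. Take a union bound over dyadic $t\in[1/n,1]$ and a net of $\mathcal B_R$ with mesh $1/(nd)$. The net has $e^{O(d\log d)}$ points. ∎

For an edge $e$ in either half, let $\hat B_e=\sum_{e'}W_{e'}B(y_e,\theta_e^\star;y_{e'},\theta_{e'}^\star)$, summed over the other half. For $a=(i,p)$ we have $g_a^\star=-\sum_{e=ij}W_e\hat B_e\,\alpha^\star_{(j,p)}$. Define

$$g_a^0=-\sum_{e=ij}W_e\bar B(y_e,\theta_e^\star)\,\alpha^\star_{(j,p)},\qquad \hat H=\Xi^T\sigma^\star\nabla^2F(\alpha^\star)\sigma^\star\Xi .$$

**Lemma 11.** *Given weights satisfying Lemma 10(a), the following hold w.o.p.*

*(a) $|\hat B_e-\bar B(y_e,\theta^\star_e)|\prec n^{-1/2}$, $|g_a^\star-g_a^0|\prec\gamma/\sqrt n$ and $|g_a^\star|\prec\gamma$.*

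*(b) $\|\tilde G(w^\star)\|\prec\epsilon$.*

*(c) $\|\hat H-H\|\prec\sqrt{d/n}$. Also $\|G(\alpha(w),\sigma)-\mathbb E\nabla\mathcal L(w)\|\prec\sqrt{d/n}$ for all $w\in\mathcal B_R$ and all admissible $\sigma$.*

*Proof.* (a) Let $\tilde B_e$ be the expectation of $\hat B_e$ over the attributes in the other half. Hoeffding's inequality gives $|\hat B_e-\tilde B_e|\prec(nD)^{-1/2}$. This difference contributes $O_\prec(\gamma/\sqrt n)$ to $g_a^\star$.

McDiarmid's inequality in the features of the other half, with a net in $y_e$, gives $|\tilde B_e-\bar B|\prec n^{-1/2}$ for all values of $y_e$. Given all features, these differences are independent over $e\ni i$, and they are centered by (2). By Hoeffding's inequality they contribute $O_\prec(\gamma/\sqrt n)$. The same inequality gives $|g_a^0|\prec\gamma$.

(b) For a unit vector $v$, we have $v^T\tilde G(w^\star)=\hat{\mathbb E}[B^\star z_{ee'}]$, where $z_{ee'}$ depends only on the features and $\hat{\mathbb E}z_{ee'}^2\prec1$. Given the features, this average is centered. Its squared bounded differences in the attributes sum to at most

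$$C\max_eW_e\cdot\hat{\mathbb E}z_{ee'}^2\prec1/(nD).$$

Apply McDiarmid's inequality on a $\frac12$-net of the unit sphere.

(c) For a unit vector $v$, both $v^T\hat Hv$ and $v^TG$ are $\hat{\mathbb E}$-averages. By (2), the first has mean $v^THv$. Each summand is bounded by a polynomial in the true inputs times a quadratic in the numbers $h_a(w)$ and $\xi_a^Tv$ at its sites.

Multiply each summand by a Lipschitz cutoff that equals one when all these numbers and the true inputs are at most $\log^2d$ in absolute value, and vanishes when one exceeds $2\log^2d$. By Lemma 10(b), the values above $\log^2d$ occur at $O(d)$ sites, and their squares sum to $O_\prec(d)$. The cutoff thus changes each average by $O_\prec(d/n)$.

In $v^TG$, next replace each ReLU gate by the projection of $nh_a(w)$ onto $[0,1]$. By Lemma 10(d), this also costs $O_\prec(d/n)$. The two changes alter the expectations by $O_\prec(1/n)$.

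The summands are now $O_\prec(1)$ and Lipschitz in $(w,v)$, with constant polynomial in $d$. Represent $y_e$ as a function of $\theta_e^\star$ and an independent uniform variable. Changing a feature moves the average by $O_\prec(1/n)$, and changing a uniform variable moves it by $O_\prec(W_e)$. McDiarmid's inequality gives deviation $O_\prec(\sqrt{d/n})$, except with probability $e^{-d\log^2d}$. A union bound over a net of $e^{O(d\log d)}$ pairs $(w,v)$ completes the proof. ∎

## References

P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems 8*, 1996.

N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 2013.

J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

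D. Hudson. Fitting segmented curves whose join points have to be estimated. *Journal of the American Statistical Association*, 61, 1966.

C. Jin, L. Liu, R. Ge and M. Jordan. On the local minima of the empirical risk. arXiv:1803.09357, 2018.

T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. *International Conference on Machine Learning*, 2018.

B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

K.-Y. Liang and J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society B*, 62, 2000.

B. Liu. Understanding global loss landscape of one-hidden-layer ReLU networks, part 1: theory. arXiv:2002.04763, 2020.

S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

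M. Mézard. The space of interactions in neural networks: Gardner's computation with the cavity method. *Journal of Physics A*, 22, 1989.

S. Na, Y. Luo, Z. Yang, Z. Wang and M. Kolar. Semiparametric nonlinear bipartite graph representation learning with provable guarantees. arXiv:2003.01013, 2020.

Y. Ning, T. Zhao and H. Liu. A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics*, 45, 2017.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

K. Zhong, Z. Song, P. Jain and I. Dhillon. Nonlinear inductive matrix completion based on one-layer neural networks. arXiv:1805.10477, 2018.
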